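\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}

\title{\LARGE \bf A Short Stability Proof for Time-Varying Optimization\\via Derivative Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A continuous-time optimization algorithm can follow a moving minimizer if it is told how fast the cost changes. Marchi, Bunton, Silvestre, and Tabuada showed that this information may come from a ``dirty-derivative'' estimator of order $k$ and gain $\sigma$. The resulting system is IOS (Input-to-Output Stable) with respect to $\sigma^{-k}$ times the $(k+1)$-th derivative of the cost parameters.

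In this paper, we prove their theorem with two short computations. A geometric sum bounds the estimation error, and one integration of the Lyapunov inequality bounds the tracking error. No theorem of nonlinear stability theory is used, and the comparison functions are obtained in closed form.
\end{abstract}

\section{Introduction}
Many engineering tasks require minimizing a cost that changes while the algorithm is running~\cite{simonetto}. In continuous time, the drift of the minimizer can be cancelled by a correction term~\cite{fazlyab}, but this term contains a time derivative that is seldom measured. A convenient substitute is the dirty-derivative, a low-pass filtered derivative whose use in feedback was analyzed in~\cite{loria, marchi2022}.

Marchi, Bunton, Silvestre, and Tabuada~\cite{marchi2024} introduced a higher-order version of this filter and connected it to a general optimization algorithm. Their main result~\cite[Theorem~2]{marchi2024} states that the interconnection is IOS. Their proof, the only one we know of, has three parts. The optimizer is handled by the Lyapunov theorem for ISS (Input-to-State Stability)~\cite{sontagwang1995}, which usually rests on a nonlinear comparison lemma~\cite[Lemma~4.4]{lin}. The estimator is handled one block at a time, through a rescaled companion form, a matrix Lyapunov equation, and the inequalities of Young and Gr\"onwall. The two bounds are then joined by an appeal to the superposition principle~\cite{sontagwang1996}. The textbook alternative for the last step is a cascade argument, which either restarts the estimates at time $t/2$~\cite{sontag1989} or reshapes the Lyapunov functions~\cite{sontagteel}, and it still needs an analysis of each subsystem.

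We show that none of these tools is required. The transient of the estimator is integrable and enters the Lyapunov inequality linearly, so it can be treated together with the initial condition of the optimizer.

We keep two algebraic steps from~\cite{marchi2024}: the computation of $\dot V$ and the recursion for the estimation errors. Our other ingredients also have precedents. Arguing inside and outside a sublevel set is the basic technique of ISS~\cite{sontag1989, sontagwang1995}, and integrability of a driving signal is exploited for cascades in~\cite{panteley, arcak}. It is also well known that the peak gain of a filter with nonnegative impulse response equals its static gain (see, e.g.,~\cite{briat}). What we add is the observation that the error filters are of this kind, and a choice of sublevel set, depending on the final time, that yields the whole tracking estimate at once.

Our contribution has three parts: 1) We bound the tracking error by a single integration, which replaces both the ISS Lyapunov theorem and the interconnection argument. 2) We bound the estimation error without a Lyapunov function, and find its optimal gain. 3) We deduce the theorem of~\cite{marchi2024} by substituting one bound into the other, for every $k\ge1$ and $\sigma>0$, with an IOS gain independent of $\sigma$.

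\section{Problem Statement}\label{sec:problem}
We work in the setting of~\cite{marchi2024}. Let $\X\subseteq\R^n$ and $\Theta\subseteq\R^p$, and let the cost $f:\X\times\Theta\to\R$ have a unique minimizer $x^*(\theta)$ for each $\theta\in\Theta$. (In~\cite{marchi2024} this comes from strong convexity, which we do not otherwise need.) The parameter follows a smooth curve $\theta(t)$, $t\ge0$, and the algorithm is:
\begin{equation}\label{eq:ode}
    \dot x = g(x,\theta) + u,
\end{equation}
where $u$ is a continuous correction. We wish to bound the tracking error $\widetilde x(t)=x(t)-x^*(\theta(t))$ at every time $t$ at which the solution is defined.

Gradients are row vectors, $\norm{\cdot}$ is the Euclidean norm, and $\norm{\cdot}_\infty$ is its essential supremum over $[0,t]$. We use the standard classes of comparison functions.\footnote{$\K$ consists of the continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at $0$, and $\K_\infty$ of the unbounded ones among them. A continuous $\beta$ belongs to $\KL$ if $\beta(\cdot,t)\in\K$ for each $t\ge0$ and $\beta(r,\cdot)$ decreases strictly to $0$ for each $r>0$.}

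\begin{assumption}\label{ass:V}
    There exist a differentiable function $V$, functions $\alpha_1,\alpha_2,\alpha_3\in\K_\infty$, and $L\in\R_{>0}$ such that for all $x\in\X$ and $\theta\in\Theta$:
    \begin{gather}
        \alpha_1(\norm{x-x^*(\theta)})\le V(x,\theta)\le\alpha_2(\norm{x-x^*(\theta)}),\label{eq:sandwich}\\
        \nabla_xV\,g\le-\alpha_3(V),\qquad \norm{\nabla_\theta V}\le L.\label{eq:decrease}
    \end{gather}
\end{assumption}

The hypothesis of~\cite{marchi2024} is that $V$ is a family of ISS Lyapunov functions for~\eqref{eq:ode} with $\theta$ frozen, and that $\nabla_\theta V$ is bounded. Setting $u=0$ in the dissipation inequality~\cite[Eq.~(5)]{marchi2024} gives Assumption~\ref{ass:V}. As in the proofs of~\cite{marchi2024}, the bounds are uniform in $\theta$. That paper writes $\alpha_i\in\K$ with $V$ radially unbounded, and we read this as the standard requirement $\alpha_1,\alpha_2,\alpha_3\in\K_\infty$~\cite[Definition~3]{mironchenko} of the characterization it invokes. Section~\ref{sec:hypotheses} shows that the theorem would be false if $\alpha_3$ could be bounded or depend on $\theta$.

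\section{Online Optimization}
We first study~\eqref{eq:ode} when the correction is designed from $\dot\theta+d$ instead of $\dot\theta$, with $d$ bounded by a constant plus a decaying exponential. Given $M,\lambda\in\R_{>0}$, define the class $\KL$ function:
\begin{equation}\label{eq:rho}
    \rho(r,t)=\frac{\alpha_2(r)+LMr/\lambda}{1+\lambda t}.
\end{equation}

\begin{lemma}\label{lem:tracking}
    Let Assumption~\ref{ass:V} hold, and fix $t,\delta\ge0$ and $r\ge\norm{\widetilde x(0)}$. Suppose that at all times $\xi\in[0,t]$:
    \begin{gather}
        \nabla_xV\,u+\nabla_\theta V\,(\dot\theta+d)\le0,\label{eq:input}\\
        \norm{d(\xi)}\le Mre^{-\lambda\xi}+\delta.\label{eq:d}
    \end{gather}
    Then, writing $\rho=\rho(r,t)$:
    \begin{equation}\label{eq:tracking}
        V(x(t),\theta(t))\le\alpha_3^{-1}(L\delta+\lambda\rho)+\rho.
    \end{equation}
\end{lemma}
\begin{proof}
    Let $v(\xi)=V(x(\xi),\theta(\xi))$. By~\eqref{eq:decrease}, \eqref{eq:input}, and~\eqref{eq:d}:
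    \begin{equation}\label{eq:vdot}
    \begin{aligned}
        \dot v&=\nabla_xV\,(g+u)+\nabla_\theta V\,\dot\theta
        \le-\alpha_3(v)-\nabla_\theta V\,d\\
        &\le-\alpha_3(v)+L\delta+LMre^{-\lambda\xi}.
    \end{aligned}
    \end{equation}
    Set $\ell=\alpha_3^{-1}(L\delta+\lambda\rho)$, which is a constant because $t$ is fixed. Let $\tau$ be the last time in $[0,t]$ at which $v\le\ell$, or $\tau=0$ if there is none. Since $v(0)\le\alpha_2(r)$, in both cases:
    \begin{equation*}
        v(\tau)\le\ell+\alpha_2(r)e^{-\lambda\tau}.
    \end{equation*}
    On $(\tau,t]$ we have $v>\ell$, so~\eqref{eq:vdot} gives $\dot v\le-\lambda\rho+LMre^{-\lambda\xi}$. Integrating from $\tau$ to $t$:
    \begin{align*}
        v(t)&\le\ell+\big(\alpha_2(r)+LMr/\lambda\big)e^{-\lambda\tau}-\lambda\rho\,(t-\tau)\\
        &=\ell+\rho\big[(1+\lambda t)e^{-\lambda\tau}-\lambda(t-\tau)\big].
    \end{align*}
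    The bracket is at most $(1+\lambda\tau)e^{-\lambda\tau}\le1$, because $\lambda(t-\tau)\ge\lambda(t-\tau)e^{-\lambda\tau}$. Hence $v(t)\le\ell+\rho$.
\end{proof}

\section{Derivative Estimation}
We next show that the error of the estimator in~\cite{marchi2024} has the form~\eqref{eq:d}. Fix an order $k\ge1$ and a gain $\sigma>0$, and define:
\begin{equation*}
    H(s)=\frac{\sigma}{s+\sigma},\qquad
    F_i(s)=\frac{1-H(s)^i}{s}=\frac{q_i(s)}{(s+\sigma)^i},
\end{equation*}
where $q_i$ is the polynomial determined by $(s+\sigma)^i=\sigma^i+sq_i(s)$. The estimates $\widehat w_1,\dots,\widehat w_k$ of the derivatives of a signal $w$ are given, componentwise and in the Laplace domain, by:
\begin{equation}\label{eq:estimator}
    \widehat W_i=H^is^iW+F_i\widehat W_{i+1},\qquad \widehat W_{k+1}=0.
\end{equation}
With $D=d/dt$ and arbitrary initial conditions, this means:
\begin{equation*}
    (D+\sigma)^i\widehat w_i=\sigma^iw^{(i)}+q_i(D)\widehat w_{i+1}.
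\end{equation*}
By the definition of $q_i$, the same equation holds with $w^{(i)},w^{(i+1)}$ in place of $\widehat w_i,\widehat w_{i+1}$. Subtracting, the errors $e_i=\widehat w_i-w^{(i)}$ satisfy:
\begin{equation}\label{eq:error}
    (D+\sigma)^ie_i=q_i(D)e_{i+1},\qquad e_{k+1}=-w^{(k+1)}.
\end{equation}
This is the \emph{error system} of~\cite{marchi2024}: the blocks $F_k,\dots,F_1$ in series, driven by $-w^{(k+1)}$. Its state $x_e$ collects the states of minimal realizations of the blocks, in the coordinates of~\cite{marchi2024} or any other fixed ones.\footnote{Since $q_i(-\sigma)=\sigma^{i-1}\ne0$, a minimal realization of $F_i$ has order $i$, and its free responses are exactly the solutions of $(D+\sigma)^iy=0$. Every solution of~\eqref{eq:error} therefore comes from a unique $x_e(0)$. If $w$ is not smooth, the differential equations are read in the sense of distributions.}

\begin{theorem}\label{thm:estimator}
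    There exists $M_\sigma\in\R_{>0}$ such that, for every $k+1$ times differentiable $w:\R_{\ge0}\to\R^p$, every $x_e(0)$, and all $i\in\{1,\dots,k\}$ and $t\ge0$:
    \begin{equation}\label{eq:estimator_bound}
        \norm{e_i(t)}\le M_\sigma\norm{x_e(0)}e^{-\sigma t/2}+\frac{k!\,\norm{w^{(k+1)}}_\infty}{(i-1)!\,\sigma^{k+1-i}}.
    \end{equation}
\end{theorem}
\begin{proof}
    By linearity, $e_i$ is the sum of the free response and the zero-state response of the error system. The state matrix of this system is block triangular and its only eigenvalue is $-\sigma$. The entries of its exponential are thus polynomials in $t$ times $e^{-\sigma t}$, which bounds the free response by the first term of~\eqref{eq:estimator_bound}.

    For the zero-state response, we use $(1-H)/s=H/\sigma$ to write $F_j$ as a geometric sum:
    \begin{equation}\label{eq:geometric}
        F_j=\frac{1}{\sigma}\big(H+H^2+\dots+H^j\big).
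    \end{equation}
    The filter $H$ is convolution with $\sigma e^{-\sigma t}$, which is positive and has integral one, so it does not increase $\norm{\cdot}_\infty$. Hence $F_j$ multiplies this norm by at most $j/\sigma$. The product of these factors over $j=i,\dots,k$ gives the second term.
\end{proof}

\begin{remark}
    This recovers~\cite[Theorem~1]{marchi2024} with the best possible coefficient of $\norm{w^{(k+1)}}_\infty$. Indeed, if $w^{(k+1)}$ is constant, then $e_i(t)$ converges to $-F_i(0)\cdots F_k(0)\,w^{(k+1)}$, and $F_j(0)=j/\sigma$ by~\eqref{eq:geometric}.
\end{remark}

\section{Framework for Time-Varying Optimization}
We can now prove the main theorem of~\cite{marchi2024}. Since Lemma~\ref{lem:tracking} already accounts for the transient of the estimator, only a substitution remains.

\begin{theorem}\label{thm:main}
    Let Assumption~\ref{ass:V} hold and let $k\ge1$. There exist $\kappa'\in\K$ and, for each $\sigma>0$, a function $\beta'_\sigma\in\KL$ with the following property. Let $\widehat\theta_1$ be the first estimate produced by~\eqref{eq:estimator} from $w=\theta$, let $e_1=\widehat\theta_1-\dot\theta$, and suppose that the correction in~\eqref{eq:ode} satisfies:
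    \begin{equation}\label{eq:input_est}
        \nabla_xV(x,\theta)\,u+\nabla_\theta V(x,\theta)\,\widehat\theta_1\le0.
    \end{equation}
    Then, for all initial conditions and all $t\ge0$:
    \begin{equation}\label{eq:main}
    \begin{aligned}
        \big\Vert\big(\widetilde x(t),e_1(t)\big)\big\Vert
        &\le\beta'_\sigma\big(\big\Vert\big(\widetilde x(0),x_e(0)\big)\big\Vert,t\big)\\
        &\quad+\kappa'\big(\sigma^{-k}\norm{\theta^{(k+1)}}_\infty\big).
    \end{aligned}
    \end{equation}
\end{theorem}
\begin{proof}
    Fix $t$, and write $r=\norm{(\widetilde x(0),x_e(0))}$ and $\eta=\sigma^{-k}\norm{\theta^{(k+1)}}_\infty$. By Theorem~\ref{thm:estimator}, for $\xi\in[0,t]$:
    \begin{equation}\label{eq:e1}
        \norm{e_1(\xi)}\le M_\sigma re^{-\sigma\xi/2}+k!\,\eta.
    \end{equation}
    As $\widehat\theta_1=\dot\theta+e_1$, Lemma~\ref{lem:tracking} applies with $d=e_1$, $M=M_\sigma$, $\lambda=\sigma/2$, and $\delta=k!\,\eta$. Define $\psi\in\K_\infty$ by $\psi(a)=\alpha_1^{-1}\big(\alpha_3^{-1}(a)+a\big)$. From~\eqref{eq:sandwich} and~\eqref{eq:tracking}, and then from $a+b\le\max(2a,2b)$:
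    \begin{align*}
        \norm{\widetilde x(t)}&\le\psi\big(Lk!\,\eta+(1+\sigma/2)\rho(r,t)\big)\\
        &\le\psi(2Lk!\,\eta)+\psi\big((2+\sigma)\rho(r,t)\big).
    \end{align*}
    Adding~\eqref{eq:e1} at $\xi=t$ gives~\eqref{eq:main} with:
    \begin{align*}
        \beta'_\sigma(r,t)&=\psi\big((2+\sigma)\rho(r,t)\big)+M_\sigma re^{-\sigma t/2},\\
        \kappa'(\eta)&=\psi(2Lk!\,\eta)+k!\,\eta.
    \end{align*}
    Here $\beta'_\sigma\in\KL$ because $\rho\in\KL$, and $\kappa'\in\K$ does not depend on $\sigma$.
\end{proof}

\section{Examples}
The following scalar examples are not part of the proof. They clarify its relation to the argument and the hypotheses of~\cite{marchi2024}.

\subsection{Effect of the Estimator Transient}
Newton's method with the estimated correction for $f=\frac12(x-\theta)^2$ has $g=\theta-x$ and $u=\widehat\theta_1$, so that $\dot{\widetilde x}=-\widetilde x+e_1$. Assumption~\ref{ass:V} and~\eqref{eq:input_est} hold with $V=\sqrt{1+\widetilde x^2}-1$, $\alpha_3(v)=v$, and $L=1$. For $k=1$, $\sigma>1$, $\theta\equiv0$, $\widetilde x(0)=0$, and $e_1(0)=1$ we find:
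\begin{equation*}
    e_1(t)=e^{-\sigma t},\qquad \widetilde x(t)=\frac{e^{-t}-e^{-\sigma t}}{\sigma-1}.
\end{equation*}
The last display in the proof of~\cite[Theorem~2]{marchi2024} replaces $\norm{e_1}_\infty$ by a limit superior and leaves the decaying terms unchanged. Taken literally, it would make this $\widetilde x$ decay at a rate proportional to $\sigma$, which fails for large $\sigma$. The decaying term must therefore be enlarged at that step. In our proof, this is the role of $LMr/\lambda$ in~\eqref{eq:rho}.

\subsection{Conditions on the Decay Rate}\label{sec:hypotheses}
Theorem~\ref{thm:main} fails if $\alpha_3$ is only of class $\K$, even when the frozen systems are ISS. Take $f=\frac12x^2$, $g=-x$, $\Theta=[-4,4]$, and:
\begin{equation*}
    V=\log\big(1+e^{-\theta^2}x^2\big),\qquad\alpha_3(v)=2(1-e^{-v}).
\end{equation*}
Then~\eqref{eq:sandwich} holds with $\alpha_1(r)=\log(1+e^{-16}r^2)$ and $\alpha_2(r)=\log(1+r^2)$. Moreover, $x\nabla_xV=\alpha_3(V)$, $\nabla_\theta V=-\theta\alpha_3(V)$, and $|\nabla_xV|\le1$. Thus $\nabla_xV\,(g+u)\le-\alpha_3(V)+|u|$ and $|\nabla_\theta V|\le8$, and $u=\theta\widehat\theta_1x$ satisfies~\eqref{eq:input_est} with equality. For $k=\sigma=1$ and $\theta=4\sin t$, the estimator has the solution $\widehat\theta_1=2(\sin t+\cos t)$, which gives:
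\begin{equation*}
    \dot x=(3+4\sin2t-4\cos2t)\,x.
\end{equation*}
Every nonzero solution is unbounded, although $\ddot\theta$ is bounded.

The theorem also fails if $\alpha_3$ may depend on $\theta$. With $f=V=\frac12x^2$, $g=-e^{-\theta}x$, $u=0$, and $\theta(t)=t$, we have $\theta^{(k+1)}\equiv0$, yet $x(t)$ converges to $x(0)/e$.

\section{Conclusions}
We have given a self-contained proof that an optimization algorithm corrected by the dirty-derivative estimator of~\cite{marchi2024} is IOS. The identity~\eqref{eq:geometric} gives the exact gain $k!/\sigma^k$ of the estimation error, and one integration from a last crossing time transfers this bound to the tracking error. Since Lemma~\ref{lem:tracking} uses the estimator only through~\eqref{eq:d}, it applies equally to any other differentiator with an error bound of that form.

\end{document}
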